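# Sharp Noise Amplification of the Gram–Schmidt Memory for Analytic Regressors under Finite Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gram–Schmidt memory of Patel and Maity stores a normalized regressor sample whenever its distance from the span of the stored samples reaches a threshold $\delta$. With $q$ parameters, the available bound on its noise gain grows like $\delta^{-(q-1)}$. This paper determines the true growth, as $\delta\to0$, when the test is applied continuously to an analytic regressor. For a fixed regressor with linearly independent components, an exact asymptotic formula is obtained. If the Wronskian is nonzero at the first sample, the exponent is the harmonic number $1+\frac12+\dots+\frac1{q-1}$. In the analytic adaptive closed loop, with sufficiently small plant disturbances, the generic exponent is exactly one less. For regressors with a common analytic bound, the worst-case exponent is found to first order for all $q=o(L)$, where $L=\log(1/\delta)$. As $q$ increases, it passes from $q-1$ to $\log L$, and then to $2\sqrt{q/\mu}$, where $\mu$ is a conformal modulus of the observation window. Over all dimensions, the worst-case gain in this class is $\exp(\Theta(L^{3/2}))$. The worst-case regressors contain other samples with gain close to $1/\delta$, so the loss comes from the selection rule.

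**Keywords:** Combined Adaptive Control, Finite Excitation, Gram–Schmidt Memory, Ultimate Bound, Approximate Linear Dependence.

## 1 Introduction

Memory-based adaptation identifies unknown parameters from a finite stretch of informative data. In concurrent learning [2], the convergence rate depends on the conditioning of the stored samples. Patel and Maity [1] remove this dependence by orthonormalizing $q$ samples selected with a threshold $\delta$. The conditioning then appears in the ultimate bound, which is of order $\delta^{-(q-1)}$ times the disturbance level. They remark that this bound is conservative in simulations.

For unrestricted data, the exponent $q-1$ cannot be lowered. This is the classical phenomenon that a triangular matrix can be much closer to singularity than its diagonal suggests [3, 4]. A controller, however, samples a trajectory, and each sample is taken at the *first* instant when the residual reaches $\delta$. The residual is therefore also small at every earlier instant. For an analytic trajectory, this limits what can happen next. We ask how much noise the memory amplifies once this information is used.

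The same selection rule is known in kernel methods as the approximate linear dependence test [5, 6]. The number of samples it selects from independent data is studied in [7]. The eigenvalue analysis in [8] is formulated for dictionaries in which each element is far from the span of *all* the others, which the sequential test does not ensure. Rules that retain more than $q$ samples can have much better guarantees [9]. To our knowledge, the conditioning of the threshold rule along a trajectory has not been determined.

Our tools are classical. The two-constants theorem and Chebyshev-type extremal functions are standard in the theory of analytic extrapolation [10, 11]. Expansions of Vandermonde-type minors are standard for clustered nodes [12]. Here the nodes are chosen by the algorithm, and the losses of successive extrapolations must be summed and then attained by a single regressor.

The contributions are as follows. All concern the continuously applied test.

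1. For a fixed analytic regressor with independent components, the sampling times and noise gain are found asymptotically as $\delta\to0$, including constants (Theorem 1).
2. For the closed loop of [1], with analytic data and sufficiently small disturbances, the limiting parameter error is found up to constants. Its generic exponent is $\frac12+\dots+\frac1{q-1}$ (Theorem 2).
3. A non-asymptotic bound is proved for every regressor within $\delta/4$ of a bounded analytic one. Its exponent is $O(\log L+\sqrt q)$ for $q=O(L)$ (Theorem 3).
4. This bound is shown to have the exact leading constant for $q=o(L)$, and to give the correct order of the worst case over all $q$ (Theorem 4).

Section 2 collects notation, and Section 3 states the problem. Section 4 reviews the existing bound. Section 5 contains the main results, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb D$ is the open unit disc. The standard basis is $\mathbf e_0,\mathbf e_1,\dots$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio stays between positive constants. We set $H_n=\sum_{k=1}^n1/k$ and $0^0=1$.

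The modulus of the annulus $1<|\zeta|<R$ is $\log R$. For $0<a<1$, let $\mu(a)$ be the modulus of the Grötzsch ring $\mathbb D\setminus[0,a]$, and let $\omega=1/\mu$. Let $\mathcal K$ be the complete elliptic integral of the first kind. We use the following standard facts [13, 14].

1. The modulus satisfies
$$\mu(a)=\frac{\pi\mathcal K(\sqrt{1-a^2})}{2\mathcal K(a)}\le\log\frac4a,\qquad \mu'(a)=-\frac{\pi^2}{4a(1-a^2)\mathcal K(a)^2}.$$
2. There is a conformal map $Z_a$ of $\mathbb D\setminus[0,a]$ onto $1<|\zeta|<e^{\mu(a)}$ that commutes with conjugation and has $Z_a(a)=1$. The Schwarz–Christoffel formula gives
$$\log Z_a(b)=\frac{\pi}{2\mathcal K(a)}\int_a^b\frac{dt}{\sqrt{t(t-a)(1-at)}},\qquad a<b<1.\tag{1}$$
3. If two disjoint subrings of a ring each separate its boundary components, the sum of their moduli is at most the modulus of the ring.

**Definition 1** ([1]). A signal $\boldsymbol\psi(t)\in\mathbb R^q$ is *finitely exciting with level $\gamma$* on an interval if $\|[\boldsymbol\psi(s_1)\cdots\boldsymbol\psi(s_q)]^{-1}\|\le\gamma$ for some $s_1,\dots,s_q$ in that interval.

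**Definition 2.** For $M>1$, the class $\mathcal A_q(M)$ consists of the analytic maps $\boldsymbol\psi:\mathbb D\to\mathbb C^q$ that satisfy $\|\boldsymbol\psi\|\le M$ and take real unit vectors as values on $(-1,1)$.

## 3 Problem Formulation

The plant in [1] is
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\boldsymbol\Lambda\{\mathbf u+\boldsymbol\Theta^\top\boldsymbol\phi(\mathbf x)\}+\boldsymbol\xi,\qquad\|\boldsymbol\xi(t)\|\le\bar\xi,$$
where $\mathbf B$ has full column rank. Passing $[\mathbf x^\top\ \mathbf u^\top\ \boldsymbol\phi^\top]^\top\in\mathbb R^q$ through the filter $f/(s+f)$ gives a regressor $\boldsymbol\varphi_f$ with
$$\mathbf y_f=\mathbf W^\top\boldsymbol\varphi_f+\boldsymbol\xi_f,\qquad\dot{\boldsymbol\xi}_f=-f\boldsymbol\xi_f+f\mathbf B^\dagger\boldsymbol\xi.\tag{2}$$
The filter states are initially zero, and $\mathbf W$ is unknown.

**Assumption 1.** The selection test is applied at every instant of a window on which $\|\boldsymbol\varphi_f\|\ge\delta_1>0$.

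Measure time from the start of this window, and put $\boldsymbol\psi=\boldsymbol\varphi_f/\|\boldsymbol\varphi_f\|$. Write $\delta\in(0,1)$ for the threshold called $\delta_2$ in [1], and let $L=\log(1/\delta)$. For any right-continuous unit signal, the selection rule of [1] is the following.

**Algorithm 1.**

1. Set $t_0=0$ and $\mathbf v_0=\boldsymbol\psi(0)$.
2. Given $V_{k-1}=\operatorname{span}(\mathbf v_0,\dots,\mathbf v_{k-1})$, let $t_k$ be the first $t>t_{k-1}$ with $\operatorname{dist}(\boldsymbol\psi(t),V_{k-1})\ge\delta$. Store $\mathbf v_k=\boldsymbol\psi(t_k)$.
3. Repeat until the window contains no such instant.

Let $n$ be the index of the last sample. The memory is *complete* if $n=q-1$. Define the dual vectors $\boldsymbol\ell_j\in V_n$ by $\boldsymbol\ell_j^\top\mathbf v_j=1$ and $\boldsymbol\ell_j^\top\mathbf v_k=0$ for $k\ne j$.

For a complete memory, the update law of [1] converges to the matrix $\hat{\mathbf W}_\infty$ that fits the stored equations exactly. Hence
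$$\hat{\mathbf W}_\infty-\mathbf W=\sum_{j=0}^n\boldsymbol\ell_j\boldsymbol\nu(t_j)^\top,\qquad\boldsymbol\nu=\boldsymbol\xi_f/\|\boldsymbol\varphi_f\|.\tag{3}$$
The Frobenius norm of (3) is the quantity $\|\boldsymbol\xi_{fb}\|$ that enters the ultimate bounds of [1]. Our objective is to determine the *noise gain*
$$G=\max_{|\nu_j|\le1}\Big\|\sum_{j=0}^n\nu_j\boldsymbol\ell_j\Big\|=\max\{\|\mathbf w\|:\mathbf w\in V_n,\ |\mathbf w^\top\mathbf v_j|\le1\text{ for all }j\}.$$
This definition also applies to an incomplete memory.

*Remark 1.* The stored vectors are unchanged by an increasing reparametrization of time. If a regressor on $[0,T]$ is bounded and analytic in the strip $|\operatorname{Im}z|<h$, the map $z\mapsto\tanh(\pi z/4h)$ reduces it to Definition 2. The window becomes $[0,r]$ with $r=\tanh(\pi T/4h)$.

## 4 Review of the Bound for Unrestricted Regressors

The first statement below is [1, Theorem 1] in our normalization. The second is a classical bidiagonal example [4], traced by a continuous path.

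**Proposition 1.** *The following statements hold.*

1. *Every run of Algorithm 1 satisfies $G\le2(1+1/\delta)^n-1$.*
2. *For every $q\ge2$ and $\delta$, some continuous signal completes the memory with $G\ge(1-\delta^2)^{(q-2)/2}\delta^{-(q-1)}$.*

*Proof.* See Appendix A. ∎

Any improvement of the exponent must therefore use more than continuity.

## 5 Main Results

### 5.1 Noise Gain of a Fixed Regressor

Let $\boldsymbol\psi$ be a real analytic unit signal near $0$ with $q=n+1\ge2$ linearly independent components. Let $a_k$ be the least $j$ for which $\boldsymbol\psi(0),\dots,\boldsymbol\psi^{(j)}(0)$ span a space of dimension $k+1$. Orthonormalizing the vectors $\boldsymbol\psi^{(a_k)}(0)$ gives coordinates in which
$$\psi_k(t)=\kappa_kt^{a_k}(1+O(t)),\qquad0=a_0<\dots<a_n,\quad\kappa_k>0,\quad\kappa_0=1.\tag{4}$$
The Wronskian is nonzero at $0$ exactly when $a_k=k$ for all $k$. Define
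$$E=\sum_{k=1}^n\Big(1-\frac{a_{k-1}}{a_k}\Big),\qquad\tau_k=(\delta/\kappa_k)^{1/a_k}\quad(k\ge1).$$

A disturbance also perturbs the regressor. We therefore run the algorithm on a right-continuous unit signal $\tilde{\boldsymbol\psi}$ with $\|\tilde{\boldsymbol\psi}-\boldsymbol\psi\|\le\varepsilon$ on a fixed window. For a list $s$ of times $0\le s_0<\dots<s_k$, with $k\le n$, put
$$D(s)=\prod_{j=1}^ks_j^{a_j},\qquad\Pi(s)=\prod_{j=1}^ks_j^{a_j-a_{j-1}}.$$

**Proposition 2.** *Suppose that $s_k\to0$, that $s_{j-1}/s_j\to0$ for each $j$, and that $\varepsilon=o(\Pi(s))$. The maximal minors of $[\tilde{\boldsymbol\psi}(s_0)\cdots\tilde{\boldsymbol\psi}(s_k)]$ have the following properties.*

1. *The minor in rows $0,\dots,k$ is asymptotic to $\kappa_0\cdots\kappa_kD(s)$. All others are $o(D(s))$.*
2. *If the last column is replaced by $\tilde{\boldsymbol\psi}(t)$ with $0\le t\le s_k$, every maximal minor is eventually at most $CD(s)$ in absolute value. The constant $C$ depends only on $\boldsymbol\psi$.*

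*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\boldsymbol\psi$ be as above, and let $\delta\to0$ with $\varepsilon=o(\delta^E)$. Algorithm 1, applied to $\tilde{\boldsymbol\psi}$, has the following properties.*

1. *The memory is complete for small $\delta$, and $t_k\sim\tau_k$ for $1\le k\le n$.*
2. *The noise gain satisfies*
$$G\sim\frac2{\kappa_n}\Big(\prod_{k=1}^n\kappa_k^{1-a_{k-1}/a_k}\Big)\delta^{-E}.$$
*If the Wronskian is nonzero at $0$, then $E=H_{q-1}$.*
3. *The dual vectors satisfy $\|\boldsymbol\ell_1\|\sim G/2$ and $t_j\|\boldsymbol\ell_j\|=O(t_1G)$ for $j\ge1$.*

*Proof.* Let $\operatorname{vol}(s)$ be the volume spanned by the samples at the times in $s$. By the Cauchy–Binet formula, it is the Euclidean norm of the vector of maximal minors. The residual tested at step $k$ is
$$\rho_k(t)=\operatorname{vol}(t_0,\dots,t_{k-1},t)/\operatorname{vol}(t_0,\dots,t_{k-1}).$$
Proposition 2 applies to every list with $s_0=0$ and $s_j\asymp\tau_j$, because $\tau_{j-1}/\tau_j\to0$ and $\delta^E=O(\Pi(s))$.

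Assume that $t_j\sim\tau_j$ for $1\le j<k$. The denominator is then asymptotic to $\delta^{k-1}$. Fix $c\in(0,1)$. By the second part of Proposition 2, eventually $\rho_k(t)\le C'c^{a_k}\delta$ for $t\le c\tau_k$, with $C'$ independent of $c$. Choose $c$ so that this is less than $\delta$. By the first part, $\rho_k(t)\sim\kappa_kt^{a_k}$ uniformly on $[c\tau_k,2\tau_k]$. Hence $t_k$ exists and $t_k\sim\tau_k$. Induction proves statement 1.

Let $s=(t_0,\dots,t_n)$, and let $s^{(j)}$ be this list without $t_j$. Since $\Pi(s^{(j)})\ge\Pi(s)$, Proposition 2 applies to each $s^{(j)}$. Cramer's rule gives
$$\boldsymbol\ell_j=\frac{D(s^{(j)})}{\kappa_nD(s)}\big(\pm\mathbf e_n+o(1)\big).$$
From the definitions,
$$D(s^{(0)})=D(s^{(1)})=\frac{D(s)}{\Pi(s)},\qquad\frac{D(s^{(j+1)})}{D(s^{(j)})}=\Big(\frac{t_j}{t_{j+1}}\Big)^{a_j}\le\frac{t_j}{t_{j+1}}\quad(j\ge1).$$
Thus $\boldsymbol\ell_0$ and $\boldsymbol\ell_1$ are asymptotically collinear and of equal length, and the other dual vectors are of smaller order. It follows that $G\sim2/(\kappa_n\Pi(s))$. Substituting $t_k\sim\tau_k$ gives statement 2, and the last display gives statement 3. ∎

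### 5.2 Parameter Error in the Closed Loop

Until the memory is complete, the controller of [1] is the $\sigma$-modification law. Call this loop, run with $\boldsymbol\xi=\mathbf 0$ from fixed initial conditions, the *nominal loop*.

**Assumption 2.** The function $\boldsymbol\phi$ and the reference input are real analytic, and the nominal $\boldsymbol\varphi_f$ is finitely exciting. Its norm first reaches $\delta_1$ at a time $t^*$, with positive derivative.

Let $a_k$ and $E$ refer to the normalized nominal regressor at $t^*$.

**Theorem 2.** *Under Assumptions 1 and 2, with the window starting when $\|\boldsymbol\varphi_f\|$ first reaches $\delta_1$, let $\delta\to0$ and $0<\bar\xi=o(\delta^E)$. The following statements hold.*

1. *For small $\delta$, the memory is complete under every measurable disturbance bounded by $\bar\xi$, and*
$$\sup_{\boldsymbol\xi}\|\hat{\mathbf W}_\infty-\mathbf W\|\asymp\bar\xi\,\delta^{-(E-1/a_1)}.$$
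*The constants depend on the nominal loop and on $\delta_1$.*
2. *For all but countably many $\delta_1\in(0,\sup\|\boldsymbol\varphi_f\|)$, the derivative condition in Assumption 2 holds automatically, and the exponent is $H_{q-1}-1$.*

*Proof.* On a fixed interval extending beyond $t^*$, Grönwall's inequality shows that the disturbance changes $\boldsymbol\varphi_f$ and $\dot{\boldsymbol\varphi}_f$ in the $\sigma$-modification loop by $O(\bar\xi)$. The first crossing of $\delta_1$ moves by $O(\bar\xi)$, and the norm stays at least $\delta_1$ on a fixed window after it. The controller switches only after the last sample, so the switch does not affect the memory. Theorem 1 therefore applies with $\varepsilon=O(\bar\xi)$, uniformly in $\boldsymbol\xi$.

By (2), both $\boldsymbol\nu$ and its Lipschitz constant are $O(\bar\xi)$ on the window. Also $1-\mathbf v_j^\top\mathbf v_0=O(t_j)$. Hence
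$$\boldsymbol\nu(t_j)=(\mathbf v_j^\top\mathbf v_0)\boldsymbol\nu(0)+O(\bar\xi t_j).$$
Since $\sum_j\boldsymbol\ell_j\mathbf v_j^\top\mathbf v_0=\mathbf v_0$, equation (3) and Theorem 1 give
$$\|\hat{\mathbf W}_\infty-\mathbf W\|\le C\bar\xi\Big(1+\sum_{j\ge1}t_j\|\boldsymbol\ell_j\|\Big)=O(\bar\xi\,\delta^{1/a_1-E}).$$
The last step uses $E\ge1$.

For the lower bound, measure time from $t^*$ and put $\chi(t)=\max(0,\tau_1-|t-\tau_1|)$. Fix a unit vector $\mathbf d$ in the input space, and apply
$$\boldsymbol\xi=c\,\bar\xi\,(\chi+\dot\chi/f)\,\mathbf B\mathbf d.$$
This disturbance is admissible for a small fixed $c>0$. It vanishes before $t^*$ and produces $\boldsymbol\xi_f=c\bar\xi\chi\mathbf d$. Since $t_1\sim\tau_1$ and $t_2/\tau_1\to\infty$, only the term $j=1$ remains in (3). Its norm is of order $\bar\xi\tau_1G$, which proves statement 1.

The Wronskian of linearly independent analytic functions is not identically zero. Neither is $\frac d{dt}\|\boldsymbol\varphi_f\|^2$. Both are analytic, so their zeros are countable. Distinct values of $\delta_1$ have distinct crossing times, and normalization does not change the orders $a_k$. This proves statement 2. ∎

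### 5.3 A Uniform Bound for Analytic Regressors

In Theorem 1, how small $\delta$ must be depends on the regressor. The next bound holds for every $\delta$ and every dimension. For $0<a<b<1$, define
$$\theta(a,b)=\frac{\log Z_a(b)}{\mu(a)}\in(0,1).$$
This number measures the cost of extrapolating from $[0,a]$ to $b$.

**Proposition 3.** *The following statements hold.*

1. *If $F$ is analytic in $\mathbb D$, with $|F|\le X$ on $[0,a]$ and $|F|\le XY$ in $\mathbb D$ for some $Y\ge1$, then $|F|\le XY^{\theta(a,b)}$ on $[0,b]$.*
2. *With $u=\mu(a)-\mu(b)$, one has $\theta(a,b)\le(u+2\sqrt u)/\mu(a)$.*
3. *One has*
$$\theta(a,b)\ge\frac{\pi\log(b/a)}{2\mathcal K(a)\mu(a)},\qquad\theta(a,b)\ge2\sqrt{\omega'(a)(b-a)\,a/b}.$$
4. *For each integer $N\ge0$, the function $S=(Z_a^N+Z_a^{-N})/2$ is analytic in $\mathbb D$ and real on $(-1,1)$. It satisfies $|S|\le1$ on $[0,a]$ and $|S|\le e^{N\mu(a)}$ in $\mathbb D$. Moreover, $S(a)=1$ and $S(b)=\cosh(N\mu(a)\theta(a,b))$.*

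*Proof.* See Appendix C. ∎

**Theorem 3.** *Let $\boldsymbol\psi\in\mathcal A_q(M)$ and $0<r<1$. Run Algorithm 1 on $[0,r]$ with a right-continuous unit signal $\tilde{\boldsymbol\psi}$ satisfying $\|\tilde{\boldsymbol\psi}-\boldsymbol\psi\|\le\delta/4$. Suppose that $n\ge1$, and put $\theta_k=\theta(t_k,t_{k+1})$. The following statements hold.*

1. *The gain is bounded in terms of the sampling times by*
$$G\le7^n\,\delta^{-1}(M/\delta)^{\theta_1+\dots+\theta_{n-1}}.$$
2. *With $R=\log(16M/\delta)/\mu(r)$,*
$$\sum_{k=1}^{n-1}\theta_k\le n\big(1-R^{-1/n}\big)+2\sqrt{\frac n{\mu(r)}}\le\log R+2\sqrt{\frac n{\mu(r)}}.$$
3. *If $\tilde{\boldsymbol\psi}=\boldsymbol\psi$, then $n\le\log(M/\delta)/\log(1/r)$.*

*Proof.* Take $\mathbf w\in V_n$ with $|\mathbf w^\top\mathbf v_j|\le1$ for all $j$. Let $\mathbf w_k$ be its orthogonal projection onto $V_k$, and define
$$X_k=\max\Big\{1,\ \delta\|\mathbf w_k\|,\ \sup_{[0,t_k]}|\mathbf w_k^\top\tilde{\boldsymbol\psi}|\Big\},\qquad Y_k=\sup_{[0,t_{k+1}]}|\mathbf w_k^\top\tilde{\boldsymbol\psi}|.$$
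Write $\mathbf w_{k+1}=\mathbf w_k+\beta\mathbf b$, where $\mathbf b$ is the new Gram–Schmidt unit vector, and put $\rho=\mathbf b^\top\mathbf v_{k+1}\ge\delta$. The constraint at $\mathbf v_{k+1}$ gives $|\beta|\rho\le1+Y_k$.

Every value of $\tilde{\boldsymbol\psi}$ before $t_{k+1}$ lies within $\delta$ of $V_k$. Thus $|\mathbf b^\top\tilde{\boldsymbol\psi}|\le\rho$ on all of $[0,t_{k+1}]$, and
$$X_{k+1}\le\max\{1+2Y_k,\ X_k+1+Y_k\}.\tag{5}$$
Since $X_0=1$ and $Y_0\le1$, we have $X_1\le3$.

For $k\ge1$, the analytic function $\mathbf w_k^\top\boldsymbol\psi$ is bounded by $2X_k$ on $[0,t_k]$ and by $X_kM/\delta$ in $\mathbb D$. Applying Proposition 3(1) and adding back the perturbation gives $Y_k\le3X_k(M/\delta)^{\theta_k}$. By (5),
$$X_{k+1}\le7X_k(M/\delta)^{\theta_k}.$$
Statement 1 follows from $\|\mathbf w\|\le X_n/\delta$.

Next, $\|\boldsymbol\psi(t_1)-\boldsymbol\psi(0)\|\ge\delta/2$, and the Schwarz lemma bounds this norm by $2Mt_1$. Hence $t_1\ge\delta/(4M)$. Put $\mu_k=\mu(t_k)$ and $u_k=\mu_k-\mu_{k+1}$, so that $1\le\mu_1/\mu_n\le R$. The arithmetic–geometric mean inequality, applied to the $n-1$ ratios $\mu_{k+1}/\mu_k$ and the number $1$, gives
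$$\sum_{k=1}^{n-1}\frac{u_k}{\mu_k}\le n(1-R^{-1/n})\le\log R.$$
The Cauchy–Schwarz inequality gives
$$\sum_{k=1}^{n-1}\frac{\sqrt{u_k}}{\mu_k}\le\sqrt n\,\Big(\sum_{k=1}^{n-1}\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big)\Big)^{1/2}\le\sqrt{\frac n{\mu(r)}}.$$
Proposition 3(2) now yields statement 2.

Finally, suppose $\tilde{\boldsymbol\psi}=\boldsymbol\psi$, and let $\mathbf b$ be the last Gram–Schmidt vector. The function $\mathbf b^\top\boldsymbol\psi$ vanishes at $t_0,\dots,t_{n-1}$. Dividing by the corresponding Blaschke product gives
$$\delta\le M\prod_{j<n}\frac{t_n-t_j}{1-t_nt_j}\le Mr^n.$$
This proves statement 3. ∎

### 5.4 The Worst-Case Exponent

Fix $M>1$ and $0<r<1$. Let $\mathcal G(q,\delta)$ be the supremum of $G$ over $\mathcal A_q(M)$ on the window $[0,r]$. In this subsection $n=q-1$, and
$$Q(n)=n\big(1-L^{-1/n}\big),\qquad E_*=\min\Big\{n,\ Q(n)+2\sqrt{n/\mu(r)}\Big\}.$$
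For $L>1$, the function $Q$ is increasing and satisfies
$$(1-e^{-1})\min(n,\log L)\le Q(n)\le\min(n,\log L).\tag{6}$$

**Theorem 4.** *For every $\eta\in(0,1)$ there are $c,\delta_0>0$, depending only on $\eta,M,r$, such that the following statements hold for $\delta<\delta_0$.*

1. *For $2\le q\le cL$,*
$$\delta^{-(1-\eta)E_*}\le\mathcal G(q,\delta)\le\delta^{-(1+\eta)E_*}.$$
2. *The lower bound is achieved by a regressor that completes the memory and is finitely exciting on $[0,r]$ with level $\delta^{-1-\eta}$.*
3. *For $q>cL$, one has $\log\mathcal G(q,\delta)\asymp L^{3/2}$, uniformly in $q$. In this range the memory need not be complete.*

*Proof.* All $o(1)$ terms refer to $\delta\to0$ and are uniform in $n\le cL$. Since $E_*$ is at least a constant times $\sqrt n$, we have $n=o(LE_*)$.

**Upper bound.** The derivative of $n(1-R^{-1/n})$ with respect to $\log R$ is at most $1$ for $R\ge1$. Theorem 3 and $\theta_k\le1$ therefore give
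$$\log G\le(L+\log M)\min\Big\{n,\ Q(n)+2\sqrt{n/\mu(r)}+C\Big\}+n\log7.\tag{7}$$
The right side increases with $n$, so it also covers incomplete memories. If $n\le\sqrt{\log L}$, then $Q(n)\sim n$. Otherwise $E_*\to\infty$. In both cases the right side is $(1+o(1))LE_*$.

For the lower bound, we take $\eta<1/5$ and obtain the exponent $(1-5\eta)E_*$. Replacing $\eta$ by $\eta/5$ gives the claim.

**Step 1: sampling times.** Put $m=\min\{n,\lfloor(\log L)^{3/2}\rfloor\}$ and $p=n-m$. Set $t_0=0$ and
$$t_k=\exp\big(-L^{1-\eta-(1-2\eta)k/m}\big),\qquad1\le k\le m.$$
Then $t_m=e^{-L^\eta}$, and $t_k/t_{k+1}\to0$ uniformly for $k<m$.

Define $r_0$ by $\omega(r_0)=\eta\omega(r)$. Let $\tilde\omega$ equal $\omega$ on $[r_0,r]$ and be linear on $[0,r_0]$, with $\tilde\omega(0)=0$. If $p>0$, define the remaining times by
$$\tilde\omega(t_{m+j})=j\,\omega(r)/p,\qquad1\le j\le p.$$
Write $\Delta_k=t_k-t_{k-1}$. The function $\tilde\omega$ is bi-Lipschitz and $t_m=o(1/L)$, so $c_1/p\le\Delta_k\le C_1/p$ for $k>m$. With $K=C_1/c_1\ge1$ and $\alpha=\log(2K)/c_1$, it follows for small $\delta$ that
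$$\Delta_j\le K\Delta_i\quad(j\le i),\qquad\frac{t_k}{t_{k+1}}e^{-\alpha p\Delta_{k+1}}\le\frac1{2K}\quad(1\le k<n).\tag{8}$$

**Step 2: functions that trigger at these times.** For $1\le k\le n$, let
$$P_k(z)=e^{\alpha p(z-t_k)}\prod_{j=0}^{k-1}\frac{z-t_j}{t_k-t_j}.$$
Then $P_k(t_j)=0$ for $j<k$ and $P_k(t_k)=1$. Also $P_k(t_{k+1})\ge1$ for $k<n$.

Let $t=t_k-s\Delta_k$ with $0<s<1$. Then $0\le P_k(t)\le1-s$. For $i>k$, the factors of $P_i(t)$ are bounded as follows.

- By (8), the exponential and the factor $j=0$ together contribute at most $(2K)^{-(i-k)}$.
- The factors with $1\le j<k$ lie in $[0,1]$.
- For $k\le j<i$, we have $t_j-t\le\Delta_k+\dots+\Delta_j\le K(t_i-t_{i-1-j+k})$, with an additional factor $s$ when $j=k$. The indices $i-1-j+k$ run through $k,\dots,i-1$. These factors therefore contribute at most $sK^{i-k}$ in absolute value.

Hence $|P_i(t)|\le s2^{-(i-k)}$, and
$$\Big(\sum_{i\ge k}P_i(t)^2\Big)^{1/2}\le\sqrt{(1-s)^2+s^2/3}\le1-s/3.\tag{9}$$

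The denominator of $P_k$ is at least $(t_1/2)^m$ if $k\le m$. If $k>m$, it is at least
$$(c_1/p)^k(k-m)!\ge(c_1/p)^me^{-p/c_1}.$$
Thus $\log|P_k|\le Cn+o(L)$ in $\mathbb D$. Choosing $c$ small gives $|P_k|\le\delta^{-\eta}$ there.

**Step 3: the regressor.** Let $S_k$ be the function in Proposition 3(4) with $a=t_k$ and $N=N_k=\lfloor(1-2\eta)L/\mu(t_k)\rfloor$. For each $k$, choose $h_k\in\{1,S_k\}$, and put
$$g_k=\delta P_kh_k,\qquad\boldsymbol\psi=\Big(\sqrt{1-\textstyle\sum_kg_k^2},\ g_1,\dots,g_n\Big)^\top.\tag{10}$$
The vector $\mathbf g=(g_1,\dots,g_n)^\top$ has norm at most $\sqrt n\,\delta^\eta=o(1)$ in $\mathbb D$. Hence $\boldsymbol\psi\in\mathcal A_q(M)$.

For every choice of the $h_k$, Algorithm 1 selects exactly $t_0,\dots,t_n$. Indeed, the first $k$ of these samples span $\mathbf e_0,\dots,\mathbf e_{k-1}$, so the next residual is $(\sum_{i\ge k}g_i^2)^{1/2}$. By (9) and $|h_i|\le1$ on $[0,t_i]$, it is below $\delta$ on $(t_{k-1},t_k)$. It equals $\delta$ at $t_k$.

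**Step 4: excluding cancellation.** The $n\times n$ matrix $\mathbf J$ with entries $J_{jk}=P_k(t_j)h_k(t_j)$ is unit lower triangular. The last coordinate of $\boldsymbol\ell_1$ is $\delta^{-1}(\mathbf J^{-1})_{n1}$, and
$$(\mathbf J^{-1})_{n1}=\sum_{1=k_0<\dots<k_l=n}(-1)^l\prod_{i=0}^{l-1}J_{k_{i+1}k_i}.$$
Take the alternating sum of this expression over the $2^{n-1}$ choices of $h_1,\dots,h_{n-1}$. A chain that omits an index $k$ does not depend on $h_k$, so it cancels. Only the full chain survives, and it gives
$$\pm\prod_{k=1}^{n-1}P_k(t_{k+1})\big(S_k(t_{k+1})-1\big).$$
Consequently, with $\theta_k=\theta(t_k,t_{k+1})$, some choice satisfies
$$G\ge\frac1\delta\prod_{k=1}^{n-1}\frac{\cosh(N_k\mu(t_k)\theta_k)-1}2.\tag{11}$$

**Step 5: evaluating the product.** Since $\mu(t_k)\le L^{1-\eta}+\log4$, we have $N_k\mu(t_k)=(1-2\eta-o(1))L$. Proposition 3(3) gives the following estimates.

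- If $k<m$, then $\theta_k\ge(1-o(1))(1-L^{-(1-2\eta)/m})$.
- If $k=m<n$, then $\theta_k\ge1-o(1)$.
- If $k>m$, then $\theta_k\ge c_2/(\sqrt L\log L)$, because $\Delta_{k+1}\ge c_1/p$ and $\mu(t_k)=O(\log L)$.
- If $t_k\ge r_0$, then $\theta_k\ge2\sqrt{\omega(r)/p}\,(1-O(1/p))$. At least $(1-\eta)p-1$ indices $k<n$ are of this kind.

The first three show that $L\theta_k\to\infty$ uniformly. Since $(\cosh x-1)/2\ge e^x/8$ for large $x$, inequality (11) yields
$$\log G\ge(1-2\eta-o(1))\,L\Big(1+\sum_{k=1}^{n-1}\theta_k\Big)-n\log8.\tag{12}$$
The first estimate and the concavity of $1-e^{-x}$ give
$$1+\sum_{k<m}\theta_k\ge(1-2\eta-o(1))Q(m).$$

If $p=0$, then $Q(m)=Q(n)\sim E_*$. For $n\le\sqrt{\log L}$ this holds because $Q(n)\sim n$. For $\sqrt{\log L}<n\le(\log L)^{3/2}$ it holds because $\sqrt n=o(Q(n))$ by (6).

If $p>0$, the fourth estimate adds $2(1-\eta)\sqrt{p/\mu(r)}-O(1)$ to the sum. In this case $Q(m)\sim\log L\ge Q(n)$ and $\sqrt n-\sqrt p\le\sqrt m=o(\log L)$.

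In both cases, $1+\sum\theta_k\ge(1-2\eta-o(1))E_*$. By (12), $\log G\ge(1-5\eta)LE_*$ for small $\delta$. This proves statement 1.

**Step 6: excitation.** We modify $\mathbf g$ without changing the stored samples. Put
$$\mathbf d(z)=\prod_{j=0}^n(z-t_j)\cdot(1,z,\dots,z^{n-1})^\top.$$
Choose $s_1,\dots,s_n\in[0,r]$ to maximize $|\det\mathbf D|$, where $\mathbf D=[\mathbf d(s_1)\cdots\mathbf d(s_n)]$.

For a real unit vector $\mathbf c$, the polynomial $\mathbf c^\top\mathbf d$ has degree at most $2n$. By Parseval's identity, its maximum modulus on the unit circle is at least $(1-r)^{n+1}$. Bernstein's inequality for polynomial growth off an interval then shows that its maximum modulus on $[0,r]$ is at least $C^{-n}$. By Cramer's rule, each $\mathbf d(t)$ with $t\in[0,r]$ is a combination of the columns of $\mathbf D$ with coefficients in $[-1,1]$. After enlarging $C$, we obtain $\sigma_{\min}(\mathbf D)\ge C^{-n}$.

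Take a polar decomposition $[\mathbf g(s_1)\cdots\mathbf g(s_n)]\mathbf D^{-1}=\mathbf O\mathbf S$, with $\mathbf O$ orthogonal and $\mathbf S$ positive semidefinite. In (10), replace $\mathbf g$ by
$$\tilde{\mathbf g}=\mathbf g+\lambda\mathbf O\mathbf d,\qquad\lambda=\delta/(4\sqrt n).$$
The added term is $o(1)$ in $\mathbb D$ and vanishes at every $t_j$. At $t=t_k-s\Delta_k$, its norm is at most $\delta s/4$. By (9), the algorithm stores the same samples, so $G$ is unchanged. On the other hand,
$$[\tilde{\mathbf g}(s_1)\cdots\tilde{\mathbf g}(s_n)]=\mathbf O(\mathbf S+\lambda\mathbf I)\mathbf D$$
has smallest singular value at least $\lambda C^{-n}$. Since $\boldsymbol\psi(0)=\mathbf e_0$, the samples at $0,s_1,\dots,s_n$ form a block triangular matrix. Its inverse has norm at most $1+(1+\sqrt n)C^n/\lambda$, which is at most $\delta^{-1-\eta}$ for small $c$. This proves statement 2.

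**Large dimension.** By Theorem 3(3), only $O(L)$ samples are stored, whatever $q$ is. Using this number in (7) gives $\log G=O(L^{3/2})$. For the reverse inequality, apply statement 1 in dimension $\lfloor cL\rfloor$ and append zero components. This proves statement 3. ∎

*Remark 2.* As $\delta\to0$, Theorem 4 gives three regimes for the exponent $\log\mathcal G/L$.

| Dimension | Asymptotic exponent |
|---|---|
| $2\le q\ll\log L$ | $q-1$ |
| $\log L\ll q\ll(\log L)^2$ | $\log L$ |
| $(\log L)^2\ll q\ll L$ | $2\sqrt{q/\mu(r)}$ |

The logarithmic term comes from samples that cluster at the start of the window. The square-root term comes from many short extrapolations, each costing an exponent proportional to the square root of its length.

## 6 Illustrative Examples

The values below follow from the formulas of Section 5. They are not simulation results.

**Example 1.** For the normalized regressor proportional to $(1,t,\dots,t^{q-1})^\top$, Theorem 1 gives $t_k\sim\delta^{1/k}$ and $G\sim2\delta^{-H_{q-1}}$. Every fixed analytic regressor with nonzero initial Wronskian has the same exponent. The table compares the exponents of $1/\delta$.

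| $q$ | Bound in [1] | Noise gain (Theorem 1) | Generic closed loop (Theorem 2) |
|---|---|---|---|
| 3 | 2 | 1.50 | 0.50 |
| 4 | 3 | 1.83 | 0.83 |
| 6 | 5 | 2.28 | 1.28 |
| 11 | 10 | 2.93 | 1.93 |

**Example 2.** For the normalized regressor proportional to $(1,t,t^b,\dots,t^{b^{q-2}})^\top$, with an integer $b\ge2$, Theorem 1 gives
$$E=q-1-\frac{q-2}{b}.$$
Fixed analytic regressors can thus come arbitrarily close to the exponent of [1], but only through high orders of vanishing. Indeed, $1-x\le\log(1/x)$ gives $E\le1+\log(a_{q-1}/a_1)$ for every regressor in Theorem 1.

## 7 Conclusion

The noise gain of the continuously tested Gram–Schmidt memory was determined for analytic regressors and small thresholds. For a fixed regressor with nonzero initial Wronskian, the exponent $q-1$ is replaced by $H_{q-1}$. For sufficiently small plant disturbances in the generic analytic closed loop, it is replaced by $H_{q-1}-1$. Over a bounded analytic class, the worst-case exponent was found to first order for $q=o(L)$. For $q$ of order $L$ or larger, only its order $\sqrt L$ was established, and the leading constant remains open.

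## Appendix

### A - Proof of Proposition 1

Take $\mathbf w\in V_n$ with $|\mathbf w^\top\mathbf v_j|\le1$. Let $\beta_k$ be its Gram–Schmidt coordinates, and put $\Sigma_k=\sum_{j\le k}|\beta_j|$. Then $\Sigma_0\le1$ and $\delta|\beta_k|\le1+\Sigma_{k-1}$. Hence $1+\Sigma_k\le(1+1/\delta)(1+\Sigma_{k-1})$, which proves statement 1.

For statement 2, let $\mathbf v_0=\mathbf e_0$ and $\mathbf v_k=\sqrt{1-\delta^2}\,\mathbf e_{k-1}+\delta\mathbf e_k$. From $\mathbf v_{k-1}$, move along the unit sphere of $V_{k-1}$ to $\mathbf e_{k-1}$, and then along the short arc to $\mathbf v_k$. The algorithm stores exactly the vectors $\mathbf v_k$. The coordinates of $\boldsymbol\ell_1$ are $w_0=0$, $w_1=1/\delta$, and $w_k=-\sqrt{1-\delta^2}\,w_{k-1}/\delta$ for $k\ge2$. ∎

### B - Proof of Proposition 2

By (4), each entry is $\kappa_ls_j^{a_l}(1+o(1))+O(\varepsilon)$. Expand a minor by the Leibniz formula.

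First consider the terms without a factor $O(\varepsilon)$. Removing an inversion between the times and the orders multiplies a nonzero monomial by a factor tending to infinity. With the orders arranged increasingly, any row set other than $0,\dots,k$ contributes an additional factor at most $s_k$. Thus the diagonal term of the leading minor is asymptotic to $\kappa_0\cdots\kappa_kD(s)$, and all other such terms are $o(D(s))$.

A term with $i\ge1$ factors $O(\varepsilon)$ is largest when its remaining factors use the latest times and the lowest orders, in increasing order. It is therefore $O(\varepsilon^iD_i)$, where
$$D_i=\prod_{l=1}^{k-i}s_{l+i}^{a_l},\qquad D_0=D(s),$$
and empty products equal $1$. Since the times increase and are less than $1$,
$$\frac{D_i}{D_{i+1}}=\prod_{l=1}^{k-i}s_{l+i}^{a_l-a_{l-1}}\ge\Pi(s).$$
Such a term is thus $O\big(D(s)(\varepsilon/\Pi(s))^i\big)=o(D(s))$. This proves statement 1.

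For $t\le s_k$, we have $|\tilde\psi_l(t)|\le Cs_k^{a_l}+\varepsilon$. The same termwise upper bounds therefore apply, which proves statement 2. ∎

### C - Proof of Proposition 3

On $\mathbb D\setminus[0,a]$, compare the subharmonic function $\log|F|$ with the harmonic function $\log X+(\log Y)\log|Z_a|/\mu(a)$. The maximum principle and the monotonicity of (1) give statement 1, which is the two-constants theorem.

Put $x=\log Z_a(b)$, and let $\Gamma$ be the union of the closed unit disc and the segment $[1,e^x]$. The map $Z_a$ sends $\mathbb D\setminus[0,b]$ onto $\{|\zeta|<e^{\mu(a)}\}\setminus\Gamma$. The map $\zeta+1/\zeta$ sends the exterior of $\Gamma$ onto the exterior of $[-2,2\cosh x]$. Hence $\Gamma$ has logarithmic capacity $\cosh^2(x/2)$.

As $R\to\infty$, the ring $\{|\zeta|<R\}\setminus\Gamma$ therefore has modulus $\log R-\log\cosh^2(x/2)+o(1)$. Fact 3 of Section 2 gives
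$$\mu(b)+\log R-\mu(a)\le\log R-\log\cosh^2(x/2)+o(1).$$
Thus $\cosh^2(x/2)\le e^u$, and
$$x\le u+2\log\big(1+\sqrt{1-e^{-u}}\big)\le u+2\sqrt u.$$
This proves statement 2.

The integrand in (1) is at least $1/t$, and also at least $(b(t-a)(1-a^2))^{-1/2}$. Integrating these bounds and using $\omega'=-\mu'/\mu^2$ gives statement 3.

On the two sides of the slit, $Z_a$ takes conjugate values of modulus one. Hence $Z_a^N+Z_a^{-N}$ extends continuously across the slit, and is analytic in $\mathbb D$ by Morera's theorem. The remaining claims in statement 4 follow from the range and normalization of $Z_a$. ∎
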